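# AN ASYMPTOTIC MINIMAX THEOREM FOR THE MANY ARMED BANDIT WHEN AN UMPIRE REPORTS AT LEAST TWO OUTCOMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider $K$ experiments Ex 1, …, Ex $K$ with outcomes 0 or 1 and unknown success probabilities $p=(p_1,\dots,p_K)$. A game lasts a known number $n$ of steps. At each step an umpire performs all the experiments, independently of one another and of the past. The experimenter names at most $m$ of them and marks one of those named as *played*. The umpire then reports the outcomes of the named experiments, but credits only the played one. We say that the experimenter has $m$ *looks* per step.

If the strategy $s$ plays Ex $I_t$ at step $t$, its loss is

$$L(s,p)=\sum_{t=1}^n E\big(\max_i p_i-p_{I_t}\big).\tag{1.1}$$

Let $\bar L(s,p)$ be the average of this loss over all permutations of $p$. The upper and lower values of the game are

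$$\bar v=\inf_s\sup_p L(s,p),\qquad \underline v=\sup_p\inf_s\bar L(s,p).\tag{1.2}$$

Clearly $\underline v\le\bar v$. In $\underline v$ the experimenter knows all the success probabilities and is ignorant only of their order.

Vogel [12] studied $K=2$. For $m=1$ he proved that both values have the order $n^{1/2}$, with bounds on the constants which differ by a factor of about two. He introduced the umpire to obtain the lower bound. In his game with $K=m=2$ one symmetric strategy is best against every $p$, so the two values are equal.

With many experiments there is a long range between one look and $K$ looks, and no such argument is available inside it. We ask how many looks make the two values agree, and what the common value is. We show that two looks suffice asymptotically, when $K\to\infty$ and $n$ is large compared with $K/m+\log K$. Under these conditions we find the value, with its constant, for all $2\le m\le K$.

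Games with $m$ looks were studied for arbitrary outcome sequences by Seldin, Bartlett, Crammer and Abbasi-Yadkori [11]. Yun, Proutiere, Ahn, Shin and Yi [13] obtained the order $(n(K/m+\log K))^{1/2}$. For $m=K$ our constant is the classical one of prediction with expert advice [4]. We know of no earlier determination of the constant for $2\le m=o(K)$. For other approaches see [6] and [8], where extra observations are studied with $p$ held fixed, and [9], where exact constants are found for two experiments with $p_1+p_2=1$.

**2. Statement of the theorems.** Put

$$\lambda=\log K,\qquad r=K/m,\qquad D=\lambda+r.$$

All limits are taken along an arbitrary sequence of triples $(K,m,n)$ such that

$$K\to\infty,\qquad n/D\to\infty.\tag{2.1}$$

Let $x$ be the positive root of

$$e^x=1+\frac{\lambda+2rx}{\lambda+r},\tag{2.2}$$

and define

$$y_0=\lambda+rx,\qquad c=(y_0/2n)^{1/2},\qquad V=e^{-x}(2ny_0)^{1/2}.$$

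THEOREM 1. *If (2.1) holds and $2\le m\le K$, then*

$$\underline v\sim\bar v\sim V=e^{-x}\sqrt{2n\Big(\log K+\frac{xK}{m}\Big)}.$$

COROLLARY TO THEOREM 1. *Under the same assumptions:*

(a) *If $m=o(K/\log K)$, both values are asymptotic to $C\,(nK/m)^{1/2}$. Here $C=e^{-x_1}(2x_1)^{1/2}=0.4512\ldots$, and $x_1>0$ solves $e^{x_1}=1+2x_1$.*

(b) *Both values are asymptotic to $(\frac12n\log K)^{1/2}$, the value with all outcomes reported, if and only if $m\log K/K\to\infty$.*

Theorem 1 is the combination of the next two statements.

THEOREM 2. *Assume (2.1) and $1\le m\le K$. Let $p^{(0)}$ have one entry $(1+c)/2$ and all other entries $(1-c)/2$. Then*

$$\inf_s\bar L(s,p^{(0)})\ge(1-o(1))V.$$

*This remains true if the played experiment need not be among those named.*

THEOREM 3. *Assume (2.1) and $2\le m\le K$. There are strategies $s^{(0)}$, depending only on $K,m,n$, such that*

$$\sup_p L(s^{(0)},p)\le(1+o(1))V.$$

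*The supremum may be extended over all $K$-tuples of distributions on $[0,1]$, with $p_i$ denoting their means.*

REMARK: Our strategy needs a second look. We make no claim that $V$ is an upper bound for the ordinary bandit $m=1$, or for fixed $K$.

The formula has a simple meaning. Let $\mathcal E$ be a standard exponential variable. Against $p^{(0)}$ it takes about $r\mathcal E/2c^2$ steps to single out the good experiment for continued observation. It takes about $\lambda/2c^2$ more steps to distinguish it from the luckiest of the others. Each of these steps costs $c$, and indeed

$$V=c\,E\min\{n,(\lambda+r\mathcal E)/2c^2\}.$$

For Theorem 3 we must show that nature gains nothing from another gap, or from many different gaps. The strategy tests experiments against a threshold which never decreases. This makes the evidence for the best experiment accumulate as a concave function of time, and concavity reduces the problem to a single gap.

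The form of $p^{(0)}$ is that of [2], and the use of the entropy inequality in Section 3 follows [7]. Searching for a rare good population by sequential tests is an established idea; see [5] and [10]. Weights for experiments which enter late are used much as in the method of specialists [3].

**3. Proof of Theorem 2.** From now on an outcome $X$ is recorded as $2X-1$. Outcomes then lie in $[-1,1]$, their means are denoted by $\mu_i$, and every loss is doubled. Put

$$Y=\lambda+r\mathcal E,\qquad G(y)=E\min(y,Y).$$

LEMMA 1. *Equation (2.2) has exactly one positive root, and $\log2\le x<1.26$. Moreover*

$$2V=G(y_0)/c=4e^{-x}cn,\tag{3.1}$$

$$(1+y_0/y)\,G(y)\le2G(y_0)\qquad(y>0).\tag{3.2}$$

PROOF: The left side of (2.2) minus the right side is convex, is negative at 0, and tends to infinity. The right side is a weighted mean of $2$ and $1+2x$. The function $e^x$ lies below both for $0<x<\log2$, and above both for $x\ge1.26$. This proves the first assertion.

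For $y\le\lambda$ we have $G(y)=y$. For $y\ge\lambda$ we have $G(y)=\lambda+r(1-e^{-(y-\lambda)/r})$. Thus (2.2) says that

$$G(y_0)=2y_0G'(y_0)=2y_0e^{-x},$$

which gives (3.1).

The function $f(y)=y/G(y)$ is continuously differentiable, and constant on $(0,\lambda]$. For $y>\lambda$, using $G''=-G'/r$,

$$f''=\frac{G'}{G^3}\Big[\frac{yG}{r}-2(G-yG')\Big].$$

The bracket is $\lambda^2/r$ at $y=\lambda$. Its derivative is $(G-yG')/r$, which is nonnegative because $G$ is concave. Hence $f$ is convex. Its tangent at $y_0$ is $(y+y_0)/2G(y_0)$, and (3.2) follows. ∎

We shall often use the consequences

$$y_0=2c^2n\asymp D,\qquad c\to0,\qquad cn\le2V\le2cn.$$

Also, since $1+y_0/y\ge2(y_0/y)^{1/2}$,

$$V=(n/2)^{1/2}\max_{y>0}G(y)y^{-1/2},\tag{3.3}$$

with the maximum attained at $y_0\ge\lambda$.

Now let $P_0$ be the law under which all outcomes are $\pm1$ with mean $-c$. Let $P_i$ be the law under which the mean of Ex $i$ is changed to $+c$. Put

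$$w=\log\frac{1+c}{1-c},\qquad\gamma=cw\sim2c^2.$$

Under $P_i$, one observation of Ex $i$ adds to the log likelihood ratio a term with mean $\gamma$ and variance at most $w^2$. The relative entropy of one such observation is $\gamma$ in either direction.

Fix a strategy and $0<\epsilon<1/3$. Let $N_i(t)$ be the number of observations of Ex $i$ in the first $t$ steps. Let $R_i(t)$ be their log likelihood ratio, and put

$$\Pi_t=\frac1K\sum_iP_i(I_{t+1}=i).$$

All error terms below are uniform in $t$ and in the strategy.

By a change of measure,

$$\frac1K\sum_iP_i\big(I_{t+1}=i,\ R_i(t)\le(1-\epsilon)\lambda\big)\le K^{-\epsilon}.$$

By Kolmogorov's inequality, the $P_i$-probability that the log likelihood ratio exceeds $(1-\epsilon)\lambda$ within the first $(1-2\epsilon)\lambda/\gamma$ observations of Ex $i$ is at most $w^2/(\gamma\epsilon^2\lambda)=o(1)$. Therefore

$$\Pi_t\le\frac1K\sum_iP_i\big(N_i(t)>(1-2\epsilon)\lambda/\gamma\big)+o(1).\tag{3.4}$$

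Let $t_0=\lfloor(1-3\epsilon)\lambda/\gamma\rfloor$. For $t\le t_0$ the sum in (3.4) vanishes. For $t>t_0$, its $i$th event implies

$$A_i=\{N_i(t-t_0)>\epsilon\lambda/\gamma\},$$

because an experiment is observed at most once per step. Write

$$z=\gamma(t-t_0)/r,\qquad\alpha=\frac1K\sum_iP_0(A_i),\qquad\beta=\frac1K\sum_iP_i(A_i).$$

Since $\sum_iN_i(t-t_0)\le m(t-t_0)$, Markov's inequality gives $\alpha\le z/\epsilon\lambda$. The relative entropy of $P_0$ with respect to $P_i$ on the first $t-t_0$ steps is $\gamma E_0N_i(t-t_0)$. Its average over $i$ is at most $z$. By the data processing inequality and convexity,

$$\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\le z.$$

If $z\le1/\epsilon$, then $\alpha\to0$, and it follows that $1-\beta\ge e^{-z}-o(1)$. If $z>1/\epsilon$, then $e^{-z}\le\epsilon$. Thus for all $t$

$$1-\Pi_t\ge P(t_0+r\mathcal E/\gamma>t)-\epsilon-o(1).$$

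Summing over $0\le t<n$ and using $n\gamma\sim y_0$, we obtain

$$2\bar L(s,p^{(0)})\ge\frac{2c}{\gamma}\big(G(n\gamma)-3\epsilon\lambda-\gamma\big)-2cn(\epsilon+o(1))\ge2V-O(\epsilon cn).$$

As $\epsilon$ is arbitrary, Theorem 2 is proved. ∎

PROOF OF THE COROLLARY (given Theorem 1): If $r/\lambda\to\infty$ then $x\to x_1$, which gives (a). If $r/\lambda\to0$ then $x\to\log2$ and $V\sim(n\lambda/2)^{1/2}$. By (3.3), $V(n\lambda)^{-1/2}$ is a nondecreasing function of $r/\lambda$. It exceeds $2^{-1/2}$ at every positive argument, because $G(y)y^{-1/2}$ has a positive derivative at $y=\lambda$. This gives (b). ∎

**4. The strategy of Theorem 3.** Fix $0<\epsilon<1/4$. Constants in $O(\cdot)$ are absolute. Terms $o(\cdot)$ may depend on $\epsilon$, but not on the distributions of the outcomes. Inequalities are asserted for $K$ and $n/D$ large enough. It suffices to construct a strategy whose doubled loss is at most

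$$2V+O(\epsilon^{1/2}cn),\tag{4.1}$$

and then to let $\epsilon$ decrease slowly to 0.

We may assume $r\ge\epsilon\lambda$. Otherwise use only $\lfloor K/\epsilon\lambda\rfloor$ looks. This raises $G$ by at most $2\epsilon\lambda$, so by (3.3) it raises $V$ by $O(\epsilon V)$. Put

$$M=\epsilon^{-2}+1,\qquad J=\lceil(M+1)^2/\epsilon^2\rceil,\qquad B=\lceil n/J\rceil,$$

$$h=cB/r,\qquad l=\lceil\lambda^{1/2}/c^2\rceil,\qquad q=\lceil\lambda^3\rceil.$$

Then $l=o(n)$, and $ch$ stays between two positive constants depending on $\epsilon$. In particular $h\to\infty$. We need three tools.

*A crude strategy.* This is the two-level construction of [13], and it uses two known results for outcomes in $[0,1]$.

- With one look among $K'$ experiments, the strategy MOSS has loss at most $49(K't)^{1/2}$ in $t$ steps [1].
- Given $m$ arbitrary sequences, all revealed after each step, exponential weighting falls short of the best sequence by at most $(\frac12t\log m)^{1/2}$ in expectation [4, Theorem 2.2].

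Divide the experiments into $m$ groups of size at most $\lceil r\rceil$. Run MOSS in each group with one look, and choose the group to be played by exponential weighting. The loss in $t$ steps is $O((tD)^{1/2})$.

*Inspections.* To inspect a nonempty list $A$, observe each member $\lceil\lambda^{1/4}c^{-2}\log(2|A|)\rceil$ times, using $m-1$ looks per step. Estimate each mean by the average of these observations. The *error* of the inspection is the largest absolute error of its estimates. Hoeffding's lemma,

$$Ee^{u(X-\mu)}\le e^{u^2/2}\qquad(u\text{ real}),\tag{4.2}$$

shows that the expected error is at most $2^{1/2}\lambda^{-1/8}c$. An inspection takes

$$O\big((|A|/m+1)\lambda^{1/4}c^{-2}\log(2|A|)\big)$$

steps. This is $o(n)$ if $|A|\le q+2$. It is also $o(n)$ if $r>\lambda^{3/2}$ and $|A|\le K/\lambda^2$.

The largest estimate obtained in any inspection so far is called the *level*. The experiment which produced it is the *incumbent*.

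*Tests.* To test an experiment at a threshold $\theta\in[-1,1+c]$, observe it repeatedly and add up the values $X-\theta$. Reject it as soon as the sum is $\le-h$. If this has not happened within $l$ observations, it *passes*. Let $N\le l$ be the number of observations used.

LEMMA 2. *For an experiment with mean $\mu$:*

(a) $(\theta-\mu)EN\le h+3$.

(b) *If $\mu\ge\theta$, it is rejected with probability at most $e^{-2(\mu-\theta)h}$.*

(c) *If $\mu\le\theta-\epsilon c/2$, it passes with probability at most $\exp(-\epsilon^2\lambda^{1/2}/10)$.*

PROOF: The final sum is at least $-h-3$, so Wald's identity gives (a). By (4.2), the exponential of $-2(\mu-\theta)$ times the running sum is a supermartingale, which gives (b). In (c), Hoeffding's inequality bounds the probability by $\exp(-(l\epsilon c/2-h)^2/2l)$, and $h=o(lc)$. ∎

*The opening.* Run the crude strategy twice, independently, for $\lceil\epsilon n\rceil$ steps each. From each run take the experiment played at a uniformly chosen step, and call it a *candidate*. Draw also a *sample* of $q$ experiments, uniformly with replacement. While playing the first candidate, inspect the list consisting of both candidates and the sample.

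Let $b_1$ and $j_1$ be the resulting level and incumbent. Let $\hat\mu_{(1)},\dots,\hat\mu_{(q)}$ be the estimates for the sample. For $\theta\ge b_1+\epsilon c$ put

$$\hat S(\theta)=\frac1q\sum_{j=1}^q\frac{c}{\theta-\hat\mu_{(j)}}.$$

Let $\theta^*$ be the least $\theta\ge b_1+\epsilon c$ with $\hat S(\theta)\le1$. Then $\theta^*\le b_1+c$, and

$$\hat S(\theta^*)=1\quad\text{or}\quad\theta^*=b_1+\epsilon c.\tag{4.3}$$

*The blocks.* After the opening come $J$ blocks, cut off when step $n$ is reached. A block consists of a *sweep* of $\lceil(1+\epsilon)B\rceil$ steps and an inspection period of $\lceil\epsilon B\rceil$ steps. Its length is $B'\le(1+3\epsilon)B$. Let $b_k$ and $j_k$ be the level and incumbent at the start of block $k$.

In the sweep of block $k$, every experiment which has not yet passed a test is tested once, at a threshold $\theta_k$. A new test begins whenever a look assigned to testing becomes free. An experiment which passes becomes, and remains, a *finalist*. We distinguish two cases.

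*Case A: $r>\lambda^{3/2}$.* The list inspected in each block consists of all finalists.

- If $b_k<\theta^*$, the block is a *search block*. Put $\theta_k=\theta^*$ and assign all $m$ looks to testing. At each step of the sweep choose one of the $m$ looks uniformly and play its experiment, or play $j_1$ if that look is idle. Play $j_1$ during the inspection period.
- If $b_k\ge\theta^*$, put $\theta_k=b_k+c$. Play $j_k$ throughout the block, and test with the other $m-1$ looks.

*Case B: $r\le\lambda^{3/2}$.* There are no search blocks. Put $\theta_k=b_k+c$ and play $j_k$ throughout block $k$.

Every experiment has a *score* $W_i$, initially 0. An experiment which is a finalist at the start of block $k$ is observed in the first $B$ steps of that block, and the values $X-\theta_k$ are added to its score. The remaining looks are assigned to testing. The list inspected in the block consists of $q$ independent draws from all $K$ experiments, with probabilities proportional to $e^{2cW_i}$.

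In either case the strategy *gives up* if a sweep is not completed in time, or if there are more than $K/\lambda^2$ finalists. It then plays $j_1$ to the end. Until it gives up, the inspections fit into their periods. So do the observations of finalists in Case B, since there $K/\lambda^2=o(m)$. Note that

$$b_1+\epsilon c\le\theta_1\le\theta_2\le\dots\le\theta_J.\tag{4.4}$$

**5. Proof of Theorem 3.** For the analysis let Ex 1 have the largest mean, and put $d_k=\mu_1-\theta_k$.

We shall work with the *free process*. It follows the rules of Section 4 with unlimited time and looks, and never gives up. Give it a separate stock of independent outcomes for each experiment, each block and each use (test, score or inspection). No reported outcome serves two uses. Hence the actual strategy can be realized as the free process, up to the moment when it gives up.

Let $P'$ and $E'$ denote probability and expectation given the opening. Let $\xi_0$ be the error of the opening inspection, and $\xi$ the sum of the errors of all inspections. Then

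$$E\xi_0=o(c),\qquad E'\xi=\xi_0+o(c).$$

The gaps between $\mu_1$ and the means of the two candidates are independent. Each has expectation at most $a=O(\epsilon^{-1/2}c)$. The smaller gap $g$ therefore satisfies

$$P(g>v)\le(a/v)^2,\qquad E(g;\,g>v)\le2a^2/v.\tag{5.1}$$

Also $\mu_1-b_1\le g+\xi_0$.

Call an experiment *exceptional* if its mean exceeds every mean in the sample. Let $\Omega$ be the event that the opening has the following properties:

1. $g\le c/\epsilon^2$.
2. $\xi_0\le\lambda^{-1/16}c$.
3. At most $K\lambda^{-5/2}$ experiments are exceptional.
4. The distribution function of the means in the sample is uniformly within $1/\lambda$ of that of all $K$ means.

Properties 2, 3 and 4 fail with probability $o(1)$. This follows, respectively, from Markov's inequality, the bound $(1-\lambda^{-5/2})^q$, and the Dvoretzky–Kiefer–Wolfowitz inequality. Together with (5.1) this gives

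$$E(g+c;\ \Omega^c)=O(\epsilon c).\tag{5.2}$$

On $\Omega$ we have $b_1\ge\mu_1-Mc$, and so $d_k\le Mc$ for all $k$.

For $\theta\ge b_1+\epsilon c$ define

$$S(\theta)=\frac1K\sum_{i=1}^K\frac{c}{\theta-\min(\mu_i,b_1)}.$$

As a function of $\mu_i$, the summand is monotone, is bounded by $1/\epsilon$, and has Lipschitz constant at most $1/(\epsilon^2c)$. Properties 2 and 4 therefore imply that on $\Omega$

$$\sup_{\theta\ge b_1+\epsilon c}|S(\theta)-\hat S(\theta)|=o(1).\tag{5.3}$$

LEMMA 3. *Uniformly on $\Omega$, the $P'$-probability of giving up is $o(1)$.*

PROOF: If Ex $i$ is not exceptional, then $\mu_i\le b_1+\xi_0\le\theta_k-\epsilon c/2$. By Lemma 2(c), the expected number of finalists in the free process is at most

$$K\lambda^{-5/2}+JK\exp(-\epsilon^2\lambda^{1/2}/10)=o(K/\lambda^2).$$

It remains to consider the length of a sweep. Condition on the past at the start of block $k$. Let $N_i$ be the length of the test of Ex $i$ in this block, with $N_i=0$ for finalists. We use Lemma 2(a) for the experiments which are not exceptional, and $N_i\le l$ for the others. Since $Kh/c=mB$, this gives

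$$E\sum_iN_i\le(S(\theta_k)+o(1))\,mB.$$

The $N_i$ are independent, so the variance of their sum is at most $Kl^2=o((mB)^2)$. With $m'$ looks, the tests are completed within $\sum_iN_i/m'+l$ steps. Hence it suffices to check that $S(\theta_k)\le m'/m+o(1)$.

In a search block $m'=m$, and (5.3) applies. In Case B we have $S(\theta_k)\le1$ and $m'\ge m-1-K/\lambda^2=(1-o(1))m$.

In the remaining blocks of Case A we have $\theta_k\ge\theta^*+c$. The function $u/(1+u)$ is concave and increasing, so

$$\hat S(\theta^*+c)\le\frac{\hat S(\theta^*)}{1+\hat S(\theta^*)}\le\frac12\le\frac{m-1}{m}.$$

By (5.3) the lemma follows. ∎

LEMMA 4. *Let $Q=B\sum_{k=1}^JE'(d_k+c)^+$, computed in the free process. The doubled loss of the strategy is at most*

$$(1+3\epsilon)E(Q;\Omega)+O(\epsilon^{1/2}cn).$$

PROOF: The opening costs $O(\epsilon n a)=O(\epsilon^{1/2}cn)$.

To a block of the free process which is not a search block, assign the charge

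$$B'(\mu_1-b_k+\xi)=B'(d_k+c+\xi).$$

To a search block assign the charge

$$B'(\mu_1-b_1+\xi)+\frac1m\sum_i(b_1-\mu_i)^+N_i.$$

In a search block each observation made for a test is played with probability $1/m$. Thus the expected charges, which are nonnegative, bound the loss in the blocks up to giving up. Giving up adds at most $n(g+2\xi_0)$.

By Lemma 2(a), the last term in the charge of a search block has conditional expectation at most

$$r(h+3)\,\frac1K\sum_i\frac{(b_1-\mu_i)^+}{\theta^*-\min(\mu_i,b_1)}
=(1+o(1))B\big[c-(\theta^*-b_1)S(\theta^*)\big].\tag{5.4}$$

This is always $O(cB)$. So for every opening the remaining expected loss is $O(n(g+\xi_0+c))$. By (5.2), the complement of $\Omega$ contributes $O(\epsilon cn)$.

On $\Omega$, (4.3) and (5.3) bound the nonnegative bracket in (5.4) by $c-(\theta^*-b_1)+2\epsilon c$. Apart from the term $B'\xi$, the expected charge of a search block is then at most $B'(d_k+c+3\epsilon c)$. The terms $B'\xi$ contribute $o(cn)$ in all. By Lemma 3, so does giving up. ∎

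LEMMA 5. *Uniformly on $\Omega$, $\ Q\le2V+O(\epsilon^{1/2}cn)$.*

PROOF: Fix an opening in $\Omega$. Since $(d_k+c)^+\le(M+1)c$, events of $P'$-probability $o(1)$ contribute $o(cn)$ to $Q$. We discard such events freely.

Suppose first that Case A holds and $\mu_1<\theta^*+\epsilon c$. Then $d_k+c\le(1+\epsilon)c$ for all $k$, and the assertion follows from $cn\le2V$. We exclude this situation from now on.

Let $\kappa$ be the first block in which Ex 1 is on the inspected list, with $\kappa=\infty$ if there is none. We may assume $\xi\le\epsilon c$. For $k>\kappa$ we then have $b_k\ge\mu_1-\epsilon c$. Such a block is not a search block, and $d_k+c\le\epsilon c$. The blocks after $\kappa$ therefore contribute $O(\epsilon cn)$.

*Step 1: Removing the best experiment.* Define the *reduced process* to be the free process, with the same opening and the same stocks, in which Ex 1 is never tested or listed. Mark its quantities with a tilde.

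In Case B, make each draw by minimizing $e_i\exp(-2cW_i)$ over $i$. Here the $e_i$ are fresh standard exponential variables, shared by the two processes. A draw which does not produce Ex 1 then gives the same result in both.

In either case it follows that $\theta_k=\tilde\theta_k$ for $k\le\kappa$. The reduced process is independent of the stocks of Ex 1.

Let $H$ be the continuous function on $[0,JB]$ with $H(0)=0$ and slope $2c\,\tilde d_k^{\,+}$ on $((k-1)B,kB)$. It is nondecreasing, and by (4.4) it is concave. Its increase over one of these intervals is at most

$$2Mc^2B=O(\epsilon D).\tag{5.5}$$

Let $\rho$ be the first $k$ for which the test stock of Ex 1 in block $k$ passes at the threshold $\tilde\theta_k$. If there is no such $k$, put $\rho=J+1$. By Lemma 2(b), given the reduced process, the probability that $\rho>k$ is at most

$$\exp\Big(-2h\sum_{j\le k}\tilde d_j^{\,+}\Big)=e^{-H(kB)/r}.$$

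Consequently, given the reduced process,

$$T=H((\rho-1)B)\ \text{ is stochastically at most }\ r\mathcal E.\tag{5.6}$$

*Step 2: The delay after passing.* We claim that, outside an event of probability $o(1)$,

$$\rho\le k<\kappa,\ \ k\le J\quad\Longrightarrow\quad H(kB)-H(\rho B)\le\lambda+O(\epsilon D).\tag{5.7}$$

In Case A there is nothing to prove, because Ex 1 is listed in the block in which it passes.

In Case B let $Z_k=\sum_{i\ne1}\exp(2c\tilde W_i)$, with the scores taken after the sweep of block $k$. Thus $Z_0=K-1$. Let $Z_k^-$ be the part of $Z_k$ contributed by experiments with $\mu_i\le\tilde b_k+\epsilon c$.

By (4.2), block $k$ multiplies the weight of an observed finalist by a factor whose conditional mean is at most

$$\exp\big(2cB(\mu_i-\tilde b_k-c)+2c^2B\big)=\exp\big(2cB(\mu_i-\tilde b_k)\big).$$

The other weights do not change. By Markov's inequality, with probability at least $1-2J/\lambda$ we have for all $k$

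$$Z_k^-\le\lambda e^{2\epsilon c^2B}Z_{k-1},\qquad Z_k\le\lambda e^{2Mc^2B}Z_{k-1}.\tag{5.8}$$

We may also assume $\tilde\xi\le\epsilon c/2$. If $Z_k>2Z_k^-$, then with conditional probability at least $1-2^{-q}$ the list contains an experiment with $\mu_i>\tilde b_k+\epsilon c$. The level then rises by at least $\epsilon c/2$. It starts at $\mu_1-Mc$ or higher and never exceeds $\mu_1+c$. Hence, outside an event of probability $o(1)$, at most $2(M+1)/\epsilon$ blocks have $Z_k>2Z_k^-$.

Use the second bound in (5.8) for these blocks, and the first bound for all others. By the choice of $J$, for every $k$,

$$\log Z_k\le\lambda+J\log(2\lambda)+2\epsilon c^2BJ+\frac{4(M+1)^2c^2B}{\epsilon}\le\lambda+O(\epsilon D).\tag{5.9}$$

Now let $\rho\le j<\kappa$ and $j\le J$. After the sweep of block $j$, the score of Ex 1 is

$$W_1=B\sum_{\rho<i\le j}\tilde d_i+\text{error}.$$

The error is bounded, for all $j$ at once, by the sum of the absolute values of $J$ centered sums of $B$ outcomes. This bound has expectation at most $JB^{1/2}=o(D/c)$.

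If $\exp(2cW_1)\ge Z_j$, then Ex 1 is listed in block $j$ with conditional probability at least $1-2^{-q}$. So, outside an event of probability $o(1)$, (5.9) gives

$$2cB\sum_{\rho<i\le j}\tilde d_i\le\lambda+O(\epsilon D)$$

for all these $j$. Since $\tilde d_i$ is nonincreasing, the maximum of the left side over $\rho\le j\le k$ is $H(kB)-H(\rho B)$. This proves (5.7).

*Step 3: Reduction to a single gap.* Let $k\le\min(\kappa,J)$ and $(k-1)B\le t\le kB$. If $\rho\ge k$, apply (5.5). If $\rho<k$, apply (5.5) together with (5.7) for block $k-1$. In both cases

$$H(t)\le T+\lambda+C_1\epsilon D$$

with an absolute constant $C_1$.

Put $Y_1=Y+C_1\epsilon D$, and take $Y$ independent of $H$. By (5.6),

$$Q\le E'\int_0^{JB}\Big(\frac{H'(t)}{2c}+c\Big)\mathbf 1\{H(t)\le Y_1\}\,dt+O(\epsilon cn).\tag{5.10}$$

Fix $H$ and write $y=H(JB)$. The term containing $H'$ integrates to $\min(y,Y_1)/2c$. By concavity, $H(t)\ge ty/JB$. Hence, for $y>0$, the set where $H(t)\le Y_1$ has length at most $JB\min(1,Y_1/y)$. Since $cJB\sim cn=y_0/2c$, the conditional expectation of the integral is at most

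$$(1+o(1))\,\frac1{2c}\Big(1+\frac{y_0}{y}\Big)E\min(y,Y_1).\tag{5.11}$$

If $y\le\epsilon^{1/2}D$, including $y=0$, the integral is at most

$$y/2c+cJB\le cn+O(\epsilon^{1/2}cn),$$

and $cn\le2V$. If $y>\epsilon^{1/2}D$, use $E\min(y,Y_1)\le G(y)+C_1\epsilon D$. By (3.1) and (3.2), the expression (5.11) is then at most

$$(1+o(1))\Big(2V+\frac{C_1\epsilon D}{2c}\Big(1+\frac{y_0}{y}\Big)\Big)\le2V+O(\epsilon^{1/2}cn).$$

Inserting these bounds in (5.10) proves the lemma. ∎

Lemmas 4 and 5 give (4.1). The argument used only the independence and boundedness of the outcomes, so it applies to all distributions on $[0,1]$. This proves Theorem 3, and with it Theorem 1. ∎
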